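# A Short Proof of the Sample Complexity Comparison for Cost-Proportionate Rejection Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

*Zadrozny, Langford and Abe state that any classifier learner has, up to a constant factor, no larger cost-sensitive sample complexity after cost-proportionate rejection sampling than on the original training set. We prove this in a few lines, with constant one, by exchanging the costs of two labels. The proof shows that the second complexity is infinite unless costs are constant. We therefore also treat the stronger competitor that receives the costs as weights, and an equally short argument again gives constant one. Neither proof uses a lemma, a tail bound or a result from learning theory. Finally, an example shows that the original argument cannot be completed for arbitrary learners.*

## 1 Introduction

When some classification mistakes are more expensive than others, an ordinary learner can be adapted by keeping each training example with probability proportional to its cost. Zadrozny, Langford and Abe [10] introduced this method as *cost-proportionate rejection sampling*. It may discard most of the data, and their main theoretical result (Theorem 2.3 of [10], here called the *comparison theorem*) says that nothing is lost in the worst case. For an arbitrary base learner,

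$$m_{\rm orig}(1/\varepsilon,1/\delta)=\Omega\big(m_{\rm rej}(1/\varepsilon,1/\delta)\big),$$

where the two functions are the cost-sensitive agnostic sample complexities without and with sampling.

Related work is of three kinds. The first uses the method as a step in other learning reductions [2]. The second analyzes subsampling by computing rates, for covariate shift [9], uniform mean estimation [3] or nonparametric classification [4]. The third studies how optimal decisions depend on costs, and what is lost by training without them [6, 7]. We know of no proof of the comparison theorem other than the original one.

That proof expresses both sides through the cost-insensitive sample complexity of the learner. It uses the translation and correctness theorems of [10], the central limit theorem, a PAC lower bound [5], and a case analysis on growth rates. The proof given here (Theorem 2.2) differs in three respects: (1) it needs none of these ingredients; (2) it gives the constant one; and (3) it assumes nothing about the learner's rate of convergence.

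It also shows that the theorem holds for a blunt reason: a learner that never sees the costs has no finite cost-sensitive sample complexity. Section 3 shows that distributions like those in our proof are unavoidable if every learner is to be covered. We add two comparisons between quantities that can both be finite. Theorem 2.1 compares sampling with using the costs as weights, and Theorem 2.3 recovers the quantitative upper bound inside the original proof. The proof of the comparison theorem depends on neither.

The devices we use are borrowed. Theorem 2.2 is the simplest case of Le Cam's two-point method [8], applied to the familiar fact that the best prediction depends on the costs [6]. Theorem 2.1 replaces a bounded variable by a coin with the same mean, as Agrawal and Goyal [1] do for bandit rewards. Our contribution is to observe that these devices settle the comparison.

## 2 Theory and Methods

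### 2.1 The Model

We use the model of [10]. Examples $(x,y,c)$ are independent draws from a distribution $D$ on $X\times Y\times C$. Here $Y=\{-1,+1\}$, and $C\subset[0,\infty)$ is the set of possible costs, with largest element $Z>0$. The expected cost of a classifier $h$ is

$$\mathrm{cost}_D(h)=E_{x,y,c\sim D}[c\,I(h(x)\ne y)].$$

Its *excess cost* over a hypothesis class $H$ is $\mathrm{cost}_D(h)-\inf_{g\in H}\mathrm{cost}_D(g)$. A base learner $A$ maps each finite sequence of pairs $(x,y)$, including the empty one, to a classifier. It may be randomized, and its output need not lie in $H$.

**Definition 2.1.** *A method* fails *if its output has excess cost greater than $\varepsilon$. Its* cost-sensitive sample complexity *at $(1/\varepsilon,1/\delta)$ is the least integer $k\ge0$ such that, for every $D$ and every $n>k$, it fails on $n$ draws from $D$ with probability at most $\delta$. If there is no such $k$, the complexity is $\infty$.*

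We write $m_{\rm orig}$ for the complexity of running $A$ on all $n$ pairs $(x,y)$. Rejection sampling draws, independently for each example, a bit $r$ that equals 1 with probability $c/Z$, and runs $A$ on the pairs with $r=1$. We write $m_{\rm rej}$ for its complexity, counting rejected examples as well as accepted ones. Finally, $m$ is the ordinary agnostic sample complexity of $A$, obtained by setting all costs to 1.

### 2.2 Transparent Box: Rounding the Costs

We begin with learners that are given the weight $w=c/Z$ of each example. All we require is that weights 0 and 1 have their usual meaning.

**Definition 2.2.** *A learner $W$ on examples $(x,y,w)$ with $w\in[0,1]$ is a* weighted version *of $A$ if, whenever every weight is 0 or 1, its output is distributed as the output of $A$ on the examples of weight 1.*

Weighted empirical risk minimization has this property. So do the weighted statistical queries and the weighted SVM objective in Section 2.2 of [10], provided that ties and empty samples are handled as in the unweighted learner.

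**Theorem 2.1.** *(Sampling versus Weighting) Suppose that $0\in C$. Let $A$ be any learner, and let $m_W$ be the cost-sensitive sample complexity of any weighted version $W$ of $A$. Then for all $\varepsilon,\delta>0$,*

$$m_W(1/\varepsilon,1/\delta)\ \ge\ m_{\rm rej}(1/\varepsilon,1/\delta).$$

*Proof.* Given $D$, let $D'$ be the distribution of $(x,y,Zr)$, where $r$ is the acceptance bit. Since $E[Zr\mid x,y,c]=c$, every classifier has the same expected cost under $D'$ as under $D$.

On $n$ draws from $D'$, the weights given to $W$ are the acceptance bits, so $W$ behaves as $A$ does on the accepted examples. This is rejection sampling on $n$ draws from $D$. The two experiments therefore fail with the same probability, which is at most $\delta$ when $n>m_W$. □

Rejection sampling is itself a weighted version of $A$. Hence $m_{\rm rej}=\min_W m_W$, and the constant one cannot be improved.

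### 2.3 Black Box: Exchanging the Costs

#### 2.3.1 The comparison theorem

We now prove the theorem of [10]. We take $H$ to contain at least two classifiers, as the lower bound invoked in [10] also requires. If $H$ has one member and $A$ outputs it, both complexities are zero. If $A$ may output something else, the statement can fail for such $H$ (Section 3).

**Theorem 2.2.** *(Sample Complexity Comparison) There is an $\varepsilon_0>0$, depending only on $C$, such that for every class $H$ with $|H|\ge2$, every learner $A$, and all $0<\varepsilon<\varepsilon_0$ and $0<\delta<1/2$,*

$$m_{\rm orig}(1/\varepsilon,1/\delta)\ \ge\ m_{\rm rej}(1/\varepsilon,1/\delta).$$

*In particular, $m_{\rm orig}=\Omega(m_{\rm rej})$.*

*Proof.* If $C=\{Z\}$, nothing is rejected and the two methods coincide. Otherwise choose $a<b$ in $C$, put $\varepsilon_0=(b-a)/2$, and choose a point $x_0$ at which two members of $H$ disagree.

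For $\sigma=\pm1$, let $D_\sigma$ have $x=x_0$ and a uniformly random label $y$, with cost $b$ if $y=\sigma$ and cost $a$ otherwise. Predicting $\sigma$ at $x_0$ has expected cost $a/2$, and predicting $-\sigma$ has expected cost $b/2$. Both predictions occur in $H$, so the second has excess cost $\varepsilon_0$.

The pairs $(x,y)$, which are all that $A$ sees, have the same distribution under $D_{+1}$ and $D_{-1}$. So for each sample size there is a $\sigma$ such that, under $D_\sigma$, the output of $A$ predicts $-\sigma$ with probability at least $1/2>\delta$. Thus $m_{\rm orig}=\infty$. □

One might prefer to take the worst case only over distributions with a prescribed mean cost $N=E[c]>0$. For $C=[0,Z]$, both theorems survive this change. Rounding preserves $N$. In Theorem 2.2 we take $a=N-\varepsilon_0$ and $b=N+\varepsilon_0$ with $\varepsilon_0=\min(N,Z-N)$, unless $N=Z$, in which case the methods coincide.

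#### 2.3.2 A finite bound for rejection sampling

The original proof also estimates $m_{\rm rej}$, in its Equation (1). Although we did not need this estimate, we record an explicit form of the upper bound. The argument is that of [10], with a tail bound in place of the central limit theorem, as in [9].

**Theorem 2.3.** *(Finite Bound) Let $D$ have mean cost $N$, and let $0<\delta<1$. If $N\le\varepsilon$, rejection sampling never fails. Otherwise it fails with probability at most $\delta$ whenever*

$$n\ \ge\ \frac{2Z}{N}\Big(m(N/\varepsilon,2/\delta)+\ln(2/\delta)\Big).$$

*Proof.* All expected costs lie in $[0,N]$, which gives the first claim. For the second, put $p=N/Z$ and $k=m(N/\varepsilon,2/\delta)$. The number $K$ of accepted examples is binomial with parameters $n$ and $p$. Given $K$, these examples are independent draws from the distribution of $(x,y)$ conditioned on $r=1$. Under that distribution, $h$ has error rate

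$$E[r\,I(h(x)\ne y)]/p=\mathrm{cost}_D(h)/N.$$

So, given $K>k$, the failure probability is at most $\delta/2$. By Markov's inequality,

$$P(K\le k)\le 2^kE[2^{-K}]=2^k(1-p/2)^n\le e^{k-np/2}\le\delta/2.\qquad\square$$

Only $\varepsilon<N\le Z$ matters, so $m_{\rm rej}$ is finite for every agnostic PAC-learner. For such learners the inequality of Theorem 2.2 is therefore strict, and by an infinite factor, as soon as two costs are possible.

Suppose further that $m(u,v)\le M(u,v)$ for $u\ge1$, where $M(u,v)/u$ is nondecreasing in $u$ and $M(1,v)\ge\ln v$. The threshold in Theorem 2.3 is then at most $4(Z/N)M(N/\varepsilon,2/\delta)$, and so

$$m_{\rm rej}(1/\varepsilon,1/\delta)\le4M(Z/\varepsilon,2/\delta).$$

If $M$ is proportional to $u^\alpha$ with $\alpha>1$, the bound for mean cost $N$ is smaller by the factor $(N/Z)^{\alpha-1}$. This quantifies the advantage that [10] attributes to superlinear growth.

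## 3 Evaluation on a Hard Example

The argument in [10] compares $m_{\rm rej}$ with $m(Z/\varepsilon,1/\delta)$, which is a lower bound on $m_{\rm orig}$. We have just seen that this works for regular rates. For an arbitrary learner it does not.

**Theorem 3.1.** *(Irregular Rates) Let $C=[0,1]$. There is an agnostic PAC-learner for a class of two classifiers such that, for each fixed $0<\delta<1/2$, the ratio $m_{\rm rej}(1/\varepsilon,1/\delta)/m(1/\varepsilon,1/\delta)$ is unbounded as $\varepsilon\to0$. This is witnessed by distributions with constant cost and noise-free labels.*

*Proof.* Let $X$ be a circle of length 1, and let $H$ consist of the two constant classifiers. Call the numbers $2,2^5,2^{25},\ldots$ *checkpoints*, each being the fifth power of the one before. Let $s(k)$ be the largest checkpoint not exceeding $\max(k,2)$. On $k$ examples, $A$ predicts the majority label ($+1$ in a tie) everywhere except on an independent, uniformly placed arc of length $1/s(k)$, where it predicts the opposite. Fix a checkpoint $s\ge6/\delta$, and put $\varepsilon=s^{-2}$.

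Consider any distribution and any $k\ge s^5$. The error rates of the two constants differ by $|E[y]|$. The majority constant can therefore have excess error above $\varepsilon/2$ only if the sample mean of $y$ is more than $\varepsilon/2$ from $E[y]$. By Chebyshev's inequality, this has probability at most $4/(k\varepsilon^2)\le4/s$. The arc has expected probability mass $1/s(k)\le s^{-5}$, so its mass exceeds $\varepsilon/2$ with probability at most $2/s^3$. Reversing the prediction on the arc adds at most its mass to the error rate. Hence

$$m(1/\varepsilon,1/\delta)\le s^5.$$

As $s$ may be arbitrarily large, $A$ is an agnostic PAC-learner.

Now let $x$ be uniform, $y=+1$ and $c=2/s$, and draw $n=s^6/4$ examples. The expected number accepted is $s^5/2$, so with probability at least $1/2$ fewer than $s^5$ are accepted. In that event $A$ errs on an arc of length at least $1/s$, and its excess cost is at least $2/s^2>\varepsilon$. Hence $m_{\rm rej}(1/\varepsilon,1/\delta)\ge s^6/4$, and the ratio is at least $s/4$. □

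Suppose that a distribution has constant cost, or that some member of $H$ has zero error on it. Then excess error at most $\varepsilon/Z$ implies excess cost at most $\varepsilon$. If Definition 2.1 were restricted to such distributions, we would have $m_{\rm orig}\le m(Z/\varepsilon,1/\delta)$, and the comparison theorem would be false for this learner. A proof for arbitrary $A$ must therefore use distributions that have varying costs and that no member of $H$ fits perfectly, as ours does.

The example also explains the condition $|H|\ge2$. Keep only the constant $+1$ in $H$, and let $A$ use it in place of the majority label. The excess cost is then at most the mass of the arc, so $m_{\rm orig}\le s^5$, while $m_{\rm rej}\ge s^6/4$ as before.

## 4 Discussion

The comparison theorem can be proved without computing any rate of convergence. A learner that ignores costs cannot distinguish two problems with opposite solutions. A learner that uses costs as weights must handle the case in which they are all $0$ or $Z$, and on such problems it is already performing rejection sampling.

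These are worst-case statements, and weighting may well be better on a particular distribution. The same caution applies to *costing*, the ensemble method of [10], which takes a vote over several rejection samples. For a deterministic $A$, costing is a weighted version of $A$, because all its samples coincide when the weights are 0 or 1. By Theorem 2.1, when $0\in C$ it cannot improve on the worst-case sample complexity of a single rejection sample. An explanation of its empirical gains must then use properties of the data.

One question remains for future work. If all costs lie in $[a,Z]$ with $a>0$, rounding leaves the permitted range and Theorem 2.1 does not apply. It would be useful to know how much weighting can gain over sampling in that case, as a function of $Z/a$.
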